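# SHARP SAMPLE COMPLEXITY OF LABEL SHIFT ESTIMATION FROM POSITIVE UNLABELED DATA WITH SEPARABLE CLASSES

Claude

*Autonomous unpublished manuscript*

Two positive unlabeled (PU) samples share their class-conditional distributions and an unknown propensity score, and the class prior $\pi$ of the first one is known. Mielniczuk and Wawrzeńczyk estimate the prior of the second one from the ratio of labeled fractions. We determine how far this direct estimator can be improved when the classes occupy disjoint parts of a feature space with $k\ge 10$ points. For equal sample sizes and $\pi$ bounded away from 0 and 1, we find the minimax sample complexity up to constant factors, jointly in the accuracy $\varepsilon$, the size $k$, the label frequency $c$, the class imbalance and a bound on the selection bias. Under unrestricted bias and for fixed $\pi\ne1/2$ it is $\varepsilon^{-2}\min(1/c,k^{2/3})$, and the second rate is attained without any labels. Under unrestricted bias and for $\pi=1/2$ it is $1/(c\varepsilon^2)$, so the direct estimator is rate optimal even on ten points. In both cases detecting the shift takes $\varepsilon^{-2}\min(1/c,k^{1/2})$ observations.

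**Keywords:** positive unlabeled learning, label shift, selection bias, quantification, minimax lower bound.

## 1. Label shift of separable positive unlabeled data: An introduction

Suppose that the prevalence of a condition changes between two periods, and that in both periods a positive case is recorded with a probability depending on its features. Mielniczuk and Wawrzeńczyk (2025) showed that the new prevalence can be estimated by counting the recorded cases. This direct estimator ignores the features, and in their experiments it loses on average to a feature-based EM estimator at the lowest label frequency. They name more stable estimators and detection of the shift as open directions. We determine how much any procedure can gain in either task when the features determine the class.

We keep their notation. Let $X$ be the feature, $Y\in\{-1,1\}$ the class and $S\in\{0,1\}$ the indicator of being labeled. A negative example is never labeled, and a positive one is labeled with probability $e(X)$. The source and target populations have the same class-conditional distributions $f_+,f_-$ and the same propensity score $e$, all unknown. Hence they have the same label frequency $c=P(S=1|Y=1)$. The source prior $\pi$ is known and the target prior $\widetilde\pi=\pi+\Delta$ is not. The two feature distributions are

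$$p=\pi f_++(1-\pi)f_-,\qquad q=\widetilde\pi f_++(1-\widetilde\pi)f_-.$$

We observe $N$ independent copies of $(X,S)$ from each population. The direct estimator is $\pi V/U$, where $U$ and $V$ count the labeled source and target observations.

In general $p$ and $q$ do not determine even $|\Delta|$. Indeed, for small $\beta>0$ they are unchanged when $f_\pm$ is replaced by $(1-\beta)f_\pm+\beta p$ and $\Delta$ by $\Delta/(1-\beta)$. We therefore consider separable classes. For $c\in(0,1]$ and $\Gamma\in[1,1/c]$, let $\mathcal M$ be the set of all $(f_+,f_-,e,\widetilde\pi)$ with label frequency $c$ such that

$$X\in\{1,\dots,k\},\qquad f_+f_-\equiv0,\qquad e\le\Gamma c. \tag{1}$$

The values of $X$ will be called symbols. The case $\Gamma=1$ is labeling selected completely at random (SCAR), and $\Gamma=1/c$ allows any selection bias. Remark 1 explains how (1) covers classes separated by a gap in $R^d$.

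Let $N_{\rm est}$ be the least $N\ge1$ for which some estimator of $\widetilde\pi$ has error at most $\varepsilon$ with probability at least $3/4$ throughout $\mathcal M$. Let $N_{\rm det}$ be the least $N\geq1$ for which some test of $\Delta=0$ against $|\Delta|\ge\varepsilon$ is correct with probability at least $3/4$ throughout $\mathcal M$. Procedures may be randomized and may depend on $k,\pi,c,\Gamma,\varepsilon$. Put $\kappa=|2\pi-1|$ and

$$N_{\rm dir}=\frac1{c\varepsilon^2},\qquad N_{\rm spr}=\frac1c+\frac\Gamma{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac{\Gamma k}{c}},\qquad N_{\rm free}=\frac K{\varepsilon^2}+\frac1{\kappa^2}, \tag{2}$$

where $1/0=\infty$ and

$$K=\begin{cases}(k/\kappa)^{2/3}&\text{if }k\kappa^2\ge1,\\ \sqrt k/\kappa&\text{if }k\kappa^2<1.\end{cases}$$

These are the costs of three methods: the direct estimator, spreading each label to all observations with the same symbol, and a label-free estimator.

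The deviation bound in Lemma 2 of Mielniczuk and Wawrzeńczyk (2025) is of order $c^{-2}N^{-1/2}$, and no lower bound is given there. For fully labeled source data, lower bounds are due to Vaz *et al.* (2019) for the prior and to Maity *et al.* (2022) for classification. Mielniczuk *et al.* (2026) give upper bounds for a kernel estimator of $\widetilde\pi$ which needs an unbiased sample of positives. Coudray *et al.* (2022) prove lower bounds for PU classification without shift.

Under (1), $|\Delta|$ is the total variation distance between $p$ and $q$. For general distributions, estimating this distance to fixed accuracy takes order $k/\log k$ observations (see Jiao *et al.*, 2018). Testing whether it vanishes takes order $\max(k^{2/3}\varepsilon^{-4/3},k^{1/2}\varepsilon^{-2})$ (Chan *et al.*, 2014). Our exponent $2/3$ has a different origin: it is the cost of finding the *sign* of $\Delta$. Related problems of estimating a functional from too few data to learn the model are treated by Kong and Valiant (2018) and Vinayak *et al.* (2019). We are not aware of earlier minimax bounds for (1).

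For $k\ge10$, small $\varepsilon$ and $\pi$ bounded away from 0 and 1, our contributions are as follows: (i) we construct an estimator of $\widetilde\pi$ which uses no labels and needs order $N_{\rm free}$ observations, a number sublinear in $k$ when $\pi\neq1/2$; (ii) we prove that $N_{\rm est}$ is of order $\min(N_{\rm dir},N_{\rm spr},N_{\rm free})$, with no logarithmic gap; (iii) we prove the same for $N_{\rm det}$, with $\sqrt k/\varepsilon^2$ in place of $N_{\rm free}$.

## 2. Main theoretical results

Upper bounds are proved in Sections 2.1 and 2.2 and lower bounds in Section 2.3. They are combined in Theorem 1 in Section 2.4.

### 2.1. General results

Fix $\pi_0\in(0,1/2)$ and assume throughout that $\pi\in[\pi_0,1-\pi_0]$ and $0<\varepsilon\le\pi_0/8$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\pi_0$. The constants $C$ (large) and $\eta$ (small) also depend only on $\pi_0$, and they are chosen after the implied ones. We write "w.h.p." for "with probability at least 0.99".

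Let $\mathcal E_N$ be the experiment in which the two sample sizes are independent Poisson variables with mean $N$. Its counts, indexed by the sample, the symbol and the value of $S$, are independent Poisson variables. A procedure for $\mathcal E_N$ can be run on samples of size $\lceil200N\rceil$, and a procedure for samples of size $N$ can be run in $\mathcal E_{200N}$. By the Markov and Chebyshev inequalities, the error probability grows by at most 0.02 in either case.

It is thus enough to prove upper bounds in $\mathcal E_N$ with error probability $1/5$, and lower bounds with error probability $1/3$. Upper bounds may use two independent copies of $\mathcal E_N$, obtained by splitting $\mathcal E_{2N}$ at random.

Let $y_j\in\{-1,1\}$ be the class of symbol $j$ and let $\mu=2\pi-1$, so that $\kappa=|\mu|$. Separability gives

$$\sum_jp_jy_j=\mu,\qquad q_j=p_j\big(1+\tau(y_j-\mu)\big),\qquad \tau=\frac{\Delta}{2\pi(1-\pi)}. \tag{3}$$

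Conversely, any $p$ and $(y_j)$ satisfying the first equality determine $f_\pm$ with disjoint supports.

**Lemma 1.**

*(i) If $N\ge CN_{\rm dir}$, the direct estimator has error at most $\varepsilon$ with probability at least $4/5$. This does not require (1).*

*(ii) If $N\ge CN_{\rm spr}$, some estimator has this property throughout $\mathcal M$.*

*Proof.* Let $U,V$ be independent counts with means $\Lambda\pi,\Lambda\widetilde\pi$ and variances not exceeding their means. Then $\pi V-\widetilde\pi U$ has mean 0 and variance at most $2\Lambda$. If $\Lambda\varepsilon^2$ is large, Chebyshev's inequality gives w.h.p. $U\ge\Lambda\pi/2$ and $|\pi V/U-\widetilde\pi|\le\varepsilon$.

(i) Apply this to the labeled counts, for which $\Lambda=Nc$.

(ii) Let $\Omega$ be the set of symbols which receive a label in the source sample of the first copy. Let $U,V$ count all source and target observations of the second copy which fall in $\Omega$. Every symbol of $\Omega$ is positive, so $\Lambda=Nf_+(\Omega)$ conditionally on $\Omega$.

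Labeled observations have distribution $g=ef_+/c\le\Gamma f_+$, and w.h.p. there are at least $Nc\pi/2$ of them. Reveal them one at a time. Call a draw successful if the symbols seen before it have $g$-mass above $1/4$, or if it is a new symbol of $g$-mass at least $1/(4k)$. Each draw is successful with conditional probability at least $1/2$. As $Nc\ge C$, w.h.p. there are $\gtrsim Nc$ successes, and then $g(\Omega)\gtrsim\min(1,Nc/k)$. Thus

$$\Lambda\gtrsim\min\Big(\frac N\Gamma,\frac{N^2c}{\Gamma k}\Big)\ge\frac C{\varepsilon^2}.\qquad\blacksquare$$

### 2.2. Estimation and detection without labels

Discard $S$, pool the samples in random order, and flag each observation with $Z=1$ (target) or $Z=-1$ (source). Symbol $j$ occurs $n_j$ times, where the $n_j$ are independent Poisson variables with means $\lambda_j=N(p_j+q_j)$. The sum of the $\lambda_j$ over either class is at least $\pi_0N$. For $t\in[-\pi,1-\pi]$ put

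$$a_t=\frac t{2\pi+t},\qquad b_t=\frac{-t}{2-2\pi-t}.$$

Given $(n_j)$, the flags are independent. Their mean is $a=a_\Delta$ at positive symbols and $b=b_\Delta$ at negative ones.

The denominators above lie in $[\pi_0,2]$. Over common denominators, the differences $a-a_t$, $b_t-b$, $a-b_t$ and $a_t-b$ have numerators

$$2\pi(\Delta-t),\quad 2(1-\pi)(\Delta-t),\quad 2\big((1-\pi)\Delta+\pi t\big),\quad 2\big(\pi\Delta+(1-\pi)t\big).$$

Adding and subtracting the last two, we get

$$|a-a_t|\asymp|b-b_t|\asymp|\Delta-t|,\qquad |a-b_t|+|b-a_t|\asymp|\Delta+t|+\kappa|\Delta-t|. \tag{4}$$

We look for $t$ such that $Q_t(\theta)=(\theta-a_t)(\theta-b_t)$ vanishes at both $a$ and $b$. By (4), this singles out $\Delta$ unless $\kappa=0$. Recovering a two-point mixture from three moments is classical (Blischke, 1962). The additional difficulty here is that the symbol masses are arbitrary, so nearly all repeated symbols may belong to one class.

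Let $r=\max(1,\lfloor\pi_0N/(12k)\rfloor)$ and $\sigma=r^{-1/2}$, and note that $kr\le k+N$. Separately for $s=2$ and $s=3$, form $\lfloor n_j/(sr)\rfloor$ disjoint *$s$-groups* at each symbol $j$. An $s$-group consists of $s$ blocks of $r$ flags, with block means $\bar Z_1,\dots,\bar Z_s$. Let $A_s$ and $B_s$ be the numbers of $s$-groups at positive and negative symbols. Their sum $M_s$ is observed.

**Lemma 2.**

*(i) If $N\ge C\sqrt k$, then w.h.p. $M_2\lesssim N/r$ and $\min(A_2,B_2)\gtrsim N^2/(kr^2)$.*

*(ii) If $N\ge Ck^{2/3}$, then w.h.p. $A_2^2\lesssim A_3N/r$ and $B_2^2\lesssim B_3N/r$.*

*Proof.* Suppose that $\pi_0N\ge12k$, so that $kr\asymp N$. W.h.p. each class has between $\pi_0N/2$ and $4N$ observations. At most $3rk\le\pi_0N/4$ of them are left outside the $s$-groups. Hence $A_s\asymp B_s\asymp N/r$, which gives both parts.

Otherwise $r=1$ and $N\lesssim k$. For a Poisson variable $n$ with mean $\lambda$,

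$$\mathrm{Var}\lfloor n/s\rfloor\lesssim\mathbb E\lfloor n/s\rfloor\asymp\lambda\min(1,\lambda)^{s-1}.$$

For $\lambda\le1$ this follows from $P(n=s)\asymp\mathbb E\,n^2\mathbb I\{n\ge s\}\asymp\lambda^s$. For $\lambda>1$ it follows from $|\lfloor n/s\rfloor-n/s|<1$ and $P(n\ge s)\gtrsim1$.

The positive symbols with $\lambda_j\ge\pi_0N/(2k)$ have total intensity at least $\pi_0N/2$. Therefore

$$N(N/k)^{s-1}\lesssim\mathbb EA_s\lesssim N,\qquad(\mathbb EA_2)^2\lesssim N\,\mathbb EA_3,$$

the last bound by the Cauchy–Schwarz inequality. The assumption of (i) makes $\mathbb EA_2$ large, and that of (ii) makes $\mathbb EA_3$ large as well. Since $\mathrm{Var}A_s\lesssim\mathbb EA_s$, Chebyshev's inequality places these counts within a factor 2 of their means. The same holds for $B_s$. ■

Define

$$F_1(t)=\sum_{\text{2-groups}}(\bar Z_1-a_t)(\bar Z_2-b_t),\qquad F_2(t)=\sum_{\text{3-groups}}(\bar Z_1-a_t)(\bar Z_2-b_t),$$

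$$F_3(t)=\sum_{\text{3-groups}}(\bar Z_1-a_t)(\bar Z_2-b_t)\bar Z_3,$$

and the noise levels

$$v_1(z)=\sqrt{M_2}\,\sigma(\sigma+z),\qquad v_2(z)=\sqrt{M_3}\,\sigma(\sigma+z),\qquad v_3(z)=\sqrt{M_3}\,\sigma(\sigma+z)^2.$$

Let $\widehat t$ be the smallest minimizer over $[-\pi,1-\pi]$ of

$$\Phi(t)=\max_{i\le3}\frac{|F_i(t)|}{v_i(|t|)},$$

with $\widehat t=0$ if $M_3=0$.

**Lemma 3.** *Let $N\ge Ck^{2/3}$ and $D=|\widehat t|+|\Delta|$. With probability at least $0.9$, either $D=0$ or*

$$\big||\widehat t|-|\Delta|\big|+\kappa D\,\mathbb I\{\widehat t\Delta<0\}\lesssim\frac1{\sqrt N}\Big(1+\frac k{ND^2}\Big). \tag{5}$$

*Proof.* Condition on counts $(n_j)$ satisfying both parts of Lemma 2. At a symbol with mean flag $\theta$, a product of $l\in\{1,2,3\}$ distinct block means has variance at most

$$(\theta^2+\sigma^2)^l-\theta^{2l}\lesssim\sigma^2(\sigma+|\Delta|)^{2l-2}.$$

Each $F_i(t)-\mathbb EF_i(t)$ is a combination of at most four centered sums of such products. The sums do not depend on $t$, and their coefficients are among $1,-a_t,-b_t,a_tb_t$. Chebyshev's inequality applied to these sums shows that w.h.p.

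$$|F_i(t)-\mathbb EF_i(t)|\lesssim v_i(|t|+|\Delta|)\quad\text{for all }t\text{ and }i.$$

The three means vanish at $t=\Delta$, so $\Phi(\widehat t)\le\Phi(\Delta)\lesssim1$. From now on write $t=\widehat t$ and $Q=Q_t$. Evaluating the three mean functions at this point gives

$$|A_2Q(a)+B_2Q(b)|\lesssim v_1(D), \tag{6}$$

$$|A_3Q(a)+B_3Q(b)|\lesssim v_2(D),\qquad |A_3\,aQ(a)+B_3\,bQ(b)|\lesssim v_3(D). \tag{7}$$

We claim that

$$A_2|Q(a)|+B_2|Q(b)|\lesssim W:=\sqrt{N/r}\;\sigma(\sigma+D)^2/D. \tag{8}$$

Since $v_1(D)\lesssim W$, this follows from (6) if $Q(a)Q(b)\ge0$.

Otherwise one of $a,b$ lies outside the interval with endpoints $a_t,b_t$. These endpoints have opposite signs and moduli of order $|t|$. Hence $|\Delta|\gtrsim|t|$ and $|a-b|\asymp D$. Suppose that $A_3\ge B_3$, the other case being symmetric. Eliminating $B_3Q(b)$ from (7) gives $DA_3|Q(a)|\lesssim v_3(D)$. As $M_3\le2A_3$, we get

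$$\sqrt{A_3}\,|Q(a)|\lesssim\sigma(\sigma+D)^2/D.$$

Lemma 2(ii) now yields $A_2|Q(a)|\lesssim W$, and then (6) yields $B_2|Q(b)|\lesssim W$. This proves (8).

By (4), (8), Lemma 2(i), and the bounds $kr\le k+N$ and $D\le2$,

$$|\Delta^2-t^2|+\kappa(\Delta-t)^2\asymp|Q(a)|+|Q(b)|\lesssim\frac{kr^2}{N^2}W\lesssim\frac{k+ND^2}{N^{3/2}D}.$$

Here $|\Delta^2-t^2|=D\,\big||t|-|\Delta|\big|$, and $|\Delta-t|=D$ if $t\Delta<0$. Division by $D$ gives (5). ■

For nearly balanced classes (5) does not settle the sign at the optimal cost, and we add a second step.

**Lemma 4.** *There are procedures which do not use $S$ and which, with probability at least $4/5$ throughout $\mathcal M$,*

*(i) estimate $\widetilde\pi$ with error at most $\varepsilon$, if $\kappa>0$ and $N\ge CN_{\rm free}$;*

*(ii) decide correctly between $\Delta=0$ and $|\Delta|\ge\varepsilon$, if $N\ge C\sqrt k/\varepsilon^2$.*

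*Proof.* (i) Since $K\ge k^{2/3}$, Lemma 3 applies. We work on its event and write $t=\widehat t$. The estimator will be $\pi+t$ or $\pi-t$, so we may assume that $D>\varepsilon$.

If $k\kappa^2\ge1$, then $K\ge\kappa^{-2}$ and the right-hand side of (5) is $O(\kappa\varepsilon/\sqrt C)$. The left-hand side is therefore less than $\kappa\varepsilon$. This excludes $t\Delta<0$, and $\pi+t$ has error at most $\varepsilon$.

Now let $k\kappa^2<1$ and $\zeta=1/(\varepsilon\sqrt N)$. Then $k\zeta^2\le1/C$, so the right-hand side of (5) is $O(N^{-1/2})$. Hence $\big||t|-|\Delta|\big|\le\varepsilon/2$ and $|t|,|\Delta|\ge\varepsilon/4$. It remains to find $\iota=\mathrm{sign}(t\Delta)$.

By (4) and (5), the pair $(a,b)$ is within $O(N^{-1/2})$ of $(a_t,b_t)$ if $\iota=1$, and of $(b_t,a_t)$ if $\iota=-1$. Take a second copy of the experiment, denote its counts again by $n_j$, and replace each flag by

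$$\xi=\frac{2Z-a_t-b_t}{a_t-b_t}.$$

Then $|\xi|\lesssim1/\varepsilon$, and the mean of $\xi$ at symbol $j$ is $\iota y_j+O(\zeta)$.

If $n_j<3/\varepsilon^2$, let $T_j$ be the average of $\xi$ at $j$, or zero if $n_j=0$. Otherwise take averages $\xi_1,\xi_2,\xi_3$ over three disjoint sets of $\lfloor n_j/3\rfloor$ observations at $j$, and put

$$T_j=\tfrac12(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3).$$

This polynomial removes the first-order error. Indeed, with $\delta_l=\xi_l-\iota y_j$,

$$T_j-\iota y_j=-\tfrac12\big(\iota y_j(\delta_1\delta_2+\delta_1\delta_3+\delta_2\delta_3)+\delta_1\delta_2\delta_3\big).$$

Condition on the counts, which satisfy $\sum_jn_j\le4N$ w.h.p. The variables $n_j(T_j-\iota y_j)$ are then independent. For $n_j<3/\varepsilon^2$ they have mean $O(\zeta\varepsilon^{-2})$ and variance $O(\varepsilon^{-4})$. For the other symbols the $\delta_l$ are independent, with mean $O(\zeta)$ and variance $O(1/(n_j\varepsilon^2))$. So $n_j(T_j-\iota y_j)$ has mean $O(n_j\zeta^2)$ and variance $O(\varepsilon^{-4}+n_j\zeta^2\varepsilon^{-2})$. Summing over $j$, we find that w.h.p.

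$$\frac1{2N}\Big|\sum_jn_j(T_j-\iota y_j)\Big|\lesssim k\zeta^3+\zeta^2+\sqrt k\,\zeta^2\lesssim\sqrt k\,\zeta^2.$$

Unconditionally, $\sum_jn_jy_j/(2N)$ has mean $\mu+\Delta$ and variance $1/(2N)$. Also $\iota\Delta=t+O(N^{-1/2})$. Thus $T=\sum_jn_jT_j/(2N)$ satisfies, with conditional probability at least 0.97 given $t$,

$$|T-t-\iota\mu|\lesssim\frac{\sqrt k}{N\varepsilon^2}+\frac1{\sqrt N}\lesssim\frac\kappa{\sqrt C}.$$

Then $\widehat\iota=\mathrm{sign}(\mu(T-t))$ equals $\iota$, and $\pi+\widehat\iota\,t$ has error at most $\varepsilon$. If $t=0$, the second step is skipped and the estimate is $\pi$.

(ii) Reject $\Delta=0$ when $F_1(0)>10\sigma^2\sqrt{M_2}$, and condition on the counts. If $\Delta=0$, the statistic has mean 0 and variance $M_2\sigma^4$, so the level is at most 0.01. If $|\Delta|\ge\varepsilon$, it has mean $\asymp M_2\Delta^2$ and variance $\lesssim M_2\sigma^2(\sigma^2+\Delta^2)$. The test then rejects w.h.p. provided that $M_2r^2\varepsilon^4$ and $M_2r\varepsilon^2$ are large. By Lemma 2(i), they are at least of orders $N^2\varepsilon^4/k\ge C^2$ and $N^2\varepsilon^2/(k+N)\ge C/2$. ■

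### 2.3. Lower bounds

Let $\tau=\varepsilon/(\pi(1-\pi))\le1/4$, which corresponds to $\Delta=2\varepsilon$ in (3). We treat both problems at once by putting

$$(\tau',N_*)=(-\tau,\ N_{\rm free})\ \text{ for estimation},\qquad(\tau',N_*)=(0,\ \sqrt k/\varepsilon^2)\ \text{ for detection}.$$

We shall construct two mixtures of models, with shift parameters $\tau$ and $\tau'$, which are hard to distinguish. Random perturbations of a uniform distribution and moment matching are standard tools for this (Paninski, 2008; Valiant, 2011). Here we must also account for the labels, and every model must have source prior exactly $\pi$. In this subsection $e\equiv c$, and $c=0$ is allowed.

Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The total variation distance is at most $H$, the quantity $H^2$ is subadditive over products, and

$$H^2\le\sum\frac{(P-P')^2}{P+P'}\le2H^2.$$

For Poisson laws with means $\lambda,\lambda'$ we have $H^2\le(\sqrt\lambda-\sqrt{\lambda'})^2$.

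We use Theorem 1.2(1) of Han and Niles-Weed (2024) for a family of two laws $G^+,G^-$. Let $R$ be the law of $J$ independent draws, $\omega J$ from $G^+$ and the rest from $G^-$, listed in uniformly random order. Let $G=\omega G^++(1-\omega)G^-$. The theorem states that $\chi^2(R\,\|\,G^{\otimes J})\le10\sum_{l=2}^J\mathsf C^l$, where the $\chi^2$ capacity is

$$\mathsf C=\sup_{0<\alpha<1}\sum\frac{\alpha(1-\alpha)(G^+-G^-)^2}{\alpha G^++(1-\alpha)G^-}.$$

The denominator is at least $\alpha(1-\alpha)(G^++G^-)$, so $\mathsf C\le2H^2(G^+,G^-)$. As $H^2\le\chi^2$, it follows that

$$H^2(R,G^{\otimes J})\lesssim H^2(G^+,G^-)\quad\text{whenever }H^2(G^+,G^-)\le1/4. \tag{9}$$

Consider $J\geq1$ symbols, each of source mass $h$, of which a uniformly random subset of size $\omega J$ is positive. Let $R_\tau$ be the law of their counts in $\mathcal E_N$ under the shift parameter $\tau$. Put

$$\nu=2\omega-1,\qquad\lambda=Nh,\qquad x=\lambda\tau^2,\qquad\psi=\begin{cases}\kappa^2x^3&\text{if }\tau'=-\tau,\\x^2&\text{if }\tau'=0.\end{cases}$$

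**Lemma 5.** *Assume that $x+c\lambda$ is below a sufficiently small constant, and that $c=0$ or $1-\omega\ge\pi_0/2$. Then*

$$H^2(R_\tau,R_{\tau'})\lesssim x+c\lambda+J\big(x(\nu-\mu)^2+\psi+cx(1+\lambda)\big).$$

*Proof.* Let $G_\tau^\pm$ be the laws of the four counts at a positive and at a negative symbol, and let $G_\tau=\omega G^+_\tau+(1-\omega)G^-_\tau$. The Poisson bound gives $H^2(G_\tau^+,G_\tau^-)\lesssim x+c\lambda$, and likewise for $\tau'$. By (9), the triangle inequality and subadditivity, it remains to bound $H^2(G_\tau,G_{\tau'})$ by the expression multiplying $J$.

Let $U,V$ be the total source and target counts at one symbol. Let $\mathbb E_0$ refer to independent Poisson variables $U,V$ with mean $\lambda$, and put $L_u=\exp(-\lambda u)(1+u)^V$. The Poisson generating function gives

$$\mathbb E_0L_uL_v=\exp(\lambda uv),\qquad\mathbb E_0(U+V)L_uL_v=\lambda(2+u+v+uv)\exp(\lambda uv). \tag{10}$$

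Put $u_\pm=\tau(\pm1-\mu)$, $u'_\pm=\tau'(\pm1-\mu)$ and $\phi=1-(1-c)^{U+V}$. Given $U,V$ and the presence of a label, the law of the labeled counts does not depend on the shift. So it suffices to record $U,V$ and whether a label is present. Under $G_\tau$, the densities of $(U,V)$ on the events "label" and "no label", relative to the reference law, are

$$\omega\phi L_{u_+}\qquad\text{and}\qquad\omega(1-\phi)L_{u_+}+(1-\omega)L_{u_-}.$$

For $0\le u\le1/2$ we have $L_u\ge\exp(-\lambda u^2)$ if $V\ge\lambda$, and $L_{-u}\ge\exp(-\lambda u^2)$ if $V<\lambda$. Also $L_0=1$. Hence $L_{u_\pm}+L_{u'_\pm}\gtrsim1$. By the assumption on $c$ and $\omega$, the two "no label" densities have sum $\gtrsim1$. With $d_\pm=L_{u_\pm}-L_{u'_\pm}$ and $\phi^2\le\phi$, we obtain

$$H^2(G_\tau,G_{\tau'})\lesssim\mathbb E_0\big(\omega d_++(1-\omega)d_-\big)^2+\mathbb E_0\,\phi\,d_+^2. \tag{11}$$

By (10), the first term equals

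$$\sum_{l\ge1}\frac{\lambda^l(\tau^l-\tau'^{\,l})^2}{l!}\,m_l^2,\qquad m_l=\omega(1-\mu)^l+(1-\omega)(-1-\mu)^l.$$

Here $m_1=\nu-\mu$ and $|m_l|\le2^l$. For $\tau'=-\tau$ the even terms vanish, while for odd $l$

$$|m_l|\le l2^l(\kappa+|\nu|)\le l2^l(2\kappa+|\nu-\mu|).$$

In both problems the first term of (11) is therefore $O(x(\nu-\mu)^2+\psi)$.

For the second term use $\phi\le c(U+V)$. For $|u|,|v|\le2\tau$, the second expression in (10) equals $\lambda(2+u+v)+O(x(1+\lambda))$. Its affine part cancels when $d_+^2$ is expanded. This leaves $O(cx(1+\lambda))$. ■

**Lemma 6.** *Let $k\ge5$, $c\in[0,1]$, $\Gamma=1$ and $N\le\eta\min(N_{\rm dir},N_{\rm spr},N_*)$. There are two finite mixtures of separable models with source prior $\pi$ and $e\equiv c$, having shift parameters $\tau$ and $\tau'$, whose laws in $\mathcal E_N$ are within total variation distance $1/6$.*

*Proof.* We first describe the main construction. It has a parameter $w$. We take $w=1$, except for estimation with $c=0$ and $0<k\kappa^2<1$, where we take $w=\kappa\sqrt k$. Put $h=w/(k-4)$. In either case

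$$w\ge\kappa,\qquad h\asymp w/k,\qquad\kappa^2(1-w)/w\le h. \tag{12}$$

Cut a positive mass $(w+\mu)/2$ and a negative mass $(w-\mu)/2$ into symbols of mass $h$, leaving in each class one remainder symbol of mass less than $h$. Permute the classes of the $J$ full symbols uniformly at random. If $w<1$, add two symbols of mass $(1-w)/2$ with opposite classes, and exchange their classes in the second mixture. At most $k$ symbols are used, and the positive mass is always exactly $\pi$.

The remainder symbols contribute $O(x)$ to $H^2$. The exchanged symbols occur only when $c=0$ and $\tau'=-\tau$. Their target masses in the two mixtures are $p_j(1+\tau(y_j-\mu))$ and $p_j(1+\tau(y_j+\mu))$, where $y_j$ is the class in the first mixture. By (12), they contribute $O(N\tau^2\kappa^2(1-w))=O(x)$.

If $J\geq1$, let $\ell=Jh$. Then $w-2h<\ell\le w$ and $|\ell\nu-\mu|\le h$, so

$$\ell|\nu-\mu|\le3h+\kappa(1-w). \tag{13}$$

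If $\ell\ge w/2$, then (12) and (13) give $\ell(\nu-\mu)^2\lesssim h$. If $\ell<w/2$, then $\ell<2h$ and the same bound is immediate. Thus $Jx(\nu-\mu)^2\lesssim x$. Under the assumptions of Lemma 5, the two complete mixtures therefore satisfy

$$H^2\lesssim x+c\lambda+k\psi+kcx(1+\lambda). \tag{14}$$

We now choose a pair of mixtures in each case.

*Case 1: $c=0$, detection.* Here $x\lesssim\eta/\sqrt k$, and (14) is $O(\eta)$.

*Case 2: $c=0$, estimation, $N\kappa^2\le2\eta$.* Instead of the main construction use two symbols. In the first model they have masses $(\pi,1-\pi)$ and classes $(1,-1)$. In the second they have masses $(1-\pi,\pi)$ and classes $(-1,1)$. The target mass of the first symbol is $\pi+2\varepsilon$ or $1-\pi+2\varepsilon$, respectively. All corresponding masses are $\gtrsim1$ and differ by $\kappa$. Hence $H^2\lesssim N\kappa^2\lesssim\eta$.

*Case 3: $c=0$, estimation, $N\kappa^2>2\eta$.* Now $\kappa>0$ and $N\varepsilon^2\le2\eta K$. If $k\kappa^2\ge1$, then $x\lesssim\eta K/k=\eta(k\kappa^2)^{-1/3}$. If $k\kappa^2<1$, then $h\asymp\kappa/\sqrt k=1/K$ and $x\lesssim\eta$. In both situations (14) gives $H^2\lesssim x+k\kappa^2x^3\lesssim\eta$.

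*Case 4: $c>0$ and $Nc\le\sqrt\eta$.* Take the pair chosen for $c=0$ and set $e\equiv c$. Under either mixture a label appears with probability at most $2Nc$. So the total variation distance grows by at most $4\sqrt\eta$.

*Case 5: $c>0$ and $N\varepsilon^2\le\sqrt\eta$.* Use two symbols with fixed classes and source masses. Then $H^2\lesssim N\varepsilon^2\le\sqrt\eta$.

*Case 6: $Nc>\sqrt\eta$ and $N\varepsilon^2>\sqrt\eta$.* The first two terms of $\eta N_{\rm spr}$ add up to at most $2\sqrt\eta N\le N/2$. Hence $N\le2\eta\sqrt{k/c}/\varepsilon$, that is,

$$(Nc)(N\varepsilon^2)\le4\eta^2k. \tag{15}$$

It follows that $k\ge1/(4\eta)$, and that $Nc/k$ and $N\varepsilon^2/k$ are at most $4\eta^{3/2}$. Use the main construction, with $w=1$. Then $x+c\lambda\lesssim\eta$. Moreover, (13) gives $|\nu-\mu|\lesssim1/k\lesssim\eta$, so that $1-\omega\ge\pi_0/2$. Thus (14) applies.

We have $kcx\lesssim\eta$ because $N\le\eta N_{\rm dir}$, and $kcx\lambda\lesssim\eta^2$ by (15). It remains to check that $k\psi\lesssim\eta$. For detection this holds as in Case 1. For estimation with $k\kappa^2<1$ we have $k\psi\le x^3$. For estimation with $k\kappa^2\ge1$ we have $\kappa^{-2}\le K$, so $N\varepsilon^2\le2\eta K$ and the computation of Case 3 applies.

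In every case the total variation distance is $O(\eta^{1/4})$, which is at most $1/6$ for small $\eta$. ■

### 2.4. Minimax sample complexity under selection bias

**Theorem 1.** *Let $k\ge10$, $\pi\in[\pi_0,1-\pi_0]$, $c\in(0,1]$, $\Gamma\in[1,1/c]$ and $0<\varepsilon\le\pi_0/8$. In the separable model (1), with the rates defined in (2) and constants depending only on $\pi_0$,*

*(i)* $\ N_{\rm est}\asymp\min(N_{\rm dir},\,N_{\rm spr},\,N_{\rm free})$;

*(ii)* $\ N_{\rm det}\asymp\min(N_{\rm dir},\,N_{\rm spr},\,\sqrt k/\varepsilon^2)$.

*Proof.* The upper bounds follow from Lemmas 1 and 4, since an estimator with accuracy $\varepsilon/3$ also provides a test.

For the lower bounds let $N\le(\eta/3)\min(N_{\rm dir},N_{\rm spr},N_*)$. Take two disjoint sets of $k'=\lfloor k/2\rfloor\ge\max(5,k/3)$ symbols. Place a separable model with $e\equiv\Gamma c$ on the first set and one with $e\equiv0$ on the second, both with the same priors $\pi,\widetilde\pi$. Combine them with weights $1/\Gamma$ and $1-1/\Gamma$. The resulting model has label frequency $c$ and belongs to $\mathcal M$. For it, $\mathcal E_N$ is the product of $\mathcal E_{N/\Gamma}$ on the first set and $\mathcal E_{N-N/\Gamma}$ on the second.

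Observe that

$$\frac{N_{\rm dir}}\Gamma=\frac1{\Gamma c\,\varepsilon^2},\qquad\frac{N_{\rm spr}}\Gamma=\frac1{\Gamma c}+\frac1{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac k{\Gamma c}}.$$

These are the SCAR rates for label frequency $\Gamma c$. Replacing $k$ by $k'$ lowers each rate by a factor of at most 3. Hence Lemma 6 applies to the first factor with label frequency $\Gamma c$, and to the second with label frequency 0.

Drawing the two parts independently gives two mixtures over $\mathcal M$ within total variation distance $1/3$. They have $\Delta=\pm2\varepsilon$ for estimation, and $\Delta=2\varepsilon$ or $0$ for detection. Every test between them errs with probability at least $1/3$ under one of them. Since an estimate with error at most $\varepsilon$ reveals the sign of $\Delta=\pm2\varepsilon$, both lower bounds follow. ■

**Remark 1.**

(i) Under unrestricted bias $N_{\rm spr}\ge N_{\rm dir}$, so spreading labels gains nothing in the worst case. For fixed $\pi$, with constants now depending on $\pi$, the theorem reads as follows.

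| | $\pi\ne1/2$ | $\pi=1/2$ |
|---|---|---|
| Estimation | $\varepsilon^{-2}\min(1/c,\,k^{2/3})$ | $\varepsilon^{-2}/c$ |
| Detection | $\varepsilon^{-2}\min(1/c,\,k^{1/2})$ | $\varepsilon^{-2}\min(1/c,\,k^{1/2})$ |

Thus the rate of the direct estimator can be improved exactly when $\pi\neq1/2$ and $c\ll k^{-2/3}$. The improvement needs few repeated symbols. For uniform $p$, fixed $\varepsilon$ and $N\asymp k^{2/3}$, an observation shares its symbol with another one with probability $O(k^{-1/3})$.

(ii) Selection bias can square the sample size. For $\pi=1/2$, $k=10$ and $c=\varepsilon^2$, estimation takes order $\varepsilon^{-2}$ observations under SCAR and order $\varepsilon^{-4}$ under unrestricted bias.

(iii) The unrestricted model of Mielniczuk and Wawrzeńczyk (2025), with $\Delta=0$ allowed, contains (1) for every $k$. By Theorem 1 and Lemma 1(i), both of its sample complexities are of order $1/(c\varepsilon^2)$. The factor $c^{-2}$ in their deviation bound can thus be lowered to $c^{-1/2}$ and no further.

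(iv) Let $X\in[0,1)^d$, and let the class supports be at least $\rho$ apart in the maximum norm, where $1/\rho$ is an integer. Each half-open grid cube of side $\rho$ meets at most one support, so discretization gives (1) with $k=\rho^{-d}$. Conversely, every model (1) can be placed on the lower corners of these cubes. Theorem 1 therefore holds for this class with $k=\rho^{-d}\ge10$ and the same constants.

## 3. Summary

For separable classes we have found the sample complexity of estimating and detecting label shift from two PU samples. At every value of the parameters covered by Theorem 1, one of three estimators is rate optimal: counting labels, spreading labels, or comparing repeated symbols without labels. The last one recovers the direction of the shift from the imbalance of the source classes, and it fails when they are balanced.

The upper bounds that improve on the direct estimator use exact separability, and we make no claim for overlapping classes. For unequal sample sizes $n,m$, our upper bounds apply to $\min(n,m)$ and our lower bounds to $\max(n,m)$. Sharp rates for small overlap, for very unequal samples and for $\pi$ tending to 0 or 1 remain open.
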